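\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{Failure of the Yamada--Watanabe Theorem for Neutral Stochastic Functional Differential Systems\\ with Rough Delay Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns scalar neutral stochastic functional differential equations (NSFDEs) whose neutral term is linear, given by a delay measure $\lambda$ of total variation less than one, and whose diffusion coefficient is a H\"older function of the present state. For $\lambda=0$, the exponent $1/2$ suffices for well-posedness. We show that an arbitrarily small neutral term can raise the critical exponent to $1$. For every $\lambda$ satisfying a Dini condition and a quantitative roughness condition at small delays, uniqueness in law fails for some time-dependent coefficient which is H\"older of every order less than $1$. For one $\lambda$ with a density in $L^p$ for all $p<2$, and for every $\alpha\in[1/2,1)$, it fails for the coefficient $|x|^\alpha$, and there is an autonomous, nondegenerate, $\alpha$-H\"older equation with $12$-dimensional noise that has no strong solution. The bound $p<2$ is sharp. If $\lambda$ has a density near $0$ with $\int_{0+}r|\log r|^6\lambda(r)^2dr<\infty$, then the controlled equation with Lipschitz drift and $1/2$-H\"older diffusion coefficient is well-posed.
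\end{abstract}

\section{Introduction}
Fix a maximal delay $\delta>0$ and a horizon $T>0$. Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\sF,\bF,P)$ with the usual conditions, and let $\lambda$ be a signed measure on $(0,\delta]$ with total variation $\|\lambda\|<1$. We study the scalar controlled NSFDE
\begin{equation}\label{state}
\left\{
\begin{aligned}
&d\Big[X(t)-\int X(t-r)\lambda(dr)\Big]=b(t,X^t,u(t))\,dt+\sigma(t,X(t),u(t))\,dW(t),\quad t\in[0,T],\\
&X(t)=\phi(t),\quad t\in[-\delta,0],
\end{aligned}
\right.
\end{equation}
where $X^t$ is the segment of $X$ on $[t-\delta,t]$ and $\phi$ is a given continuous path. The cost of a control is
$$J(u(\cdot))=E\int_0^Tl(t,X^t,u(t))\,dt.$$

Wei \cite{Wei} obtained a maximum principle for controlled NSFDEs whose coefficients have bounded derivatives, with states adapted to the Brownian filtration. That paper represents the linearized neutral term by a general delay measure. It points out that the state need not be a semimartingale, and therefore uses an equation of Volterra type. Bounded derivatives exclude the square-root noise of population and interest rate models. When $\lambda=0$, such models are still well-posed by the theorem of Yamada and Watanabe \cite{YW}, and the H\"older exponent $1/2$ in that theorem is optimal \cite{Girsanov,Barlow}. We ask for which delay measures the theorem survives.

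The closest earlier results concern stochastic Volterra equations. For $b=0$, $\phi=0$ and no control, equation \eqref{state} is equivalent to
\begin{equation}\label{volterra}
X(t)=\int_0^tK(t-s)\,\sigma(s,X(s))\,dW(s),
\end{equation}
where $K$ is the fundamental solution of the neutral operator. It has bounded variation and $K(0)=1$. Pathwise uniqueness with exponent $1/2$ is known for sufficiently differentiable kernels, see Mytnik and Salisbury \cite{MS}, Abi Jaber and El Euch \cite{AE}, and Pr\"omel and Scheffels \cite{PS1}. In these results the solution is a semimartingale. For the unbounded kernels $t^{-a}$, pathwise uniqueness holds for exponents above $1/(2-2a)$ \cite{MS,PS2}. Counterexamples below this value were found recently, see Huber \cite{Huber}, Xiong and Zheng \cite{XZ}, and \cite{Kernel} and the references there. Those examples concern kernels that blow up at the origin. For McKean--Vlasov equations, non-uniqueness for each exponent in $(1/2,1)$ is shown in \cite{BNP}.

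Our kernels are bounded and can be taken arbitrarily close to the constant $1$ in variation norm. Nevertheless no H\"older exponent below $1$ need suffice. What matters is the roughness of $K$ at small \emph{positive} delays, which we measure by
\begin{equation}\label{index}
\Gamma(r,w):=\frac{\sqrt r}{w}\Big(\int_r^{2r}|K(t+w)-K(t)|^2\,dt\Big)^{1/2},\qquad 0<w\le r/2.
\end{equation}
We prove three results.

$\bullet$ Assume $\int|\log r|\,|\lambda|(dr)<\infty$. Suppose that $\Gamma(r,w)\ge|\log r|^{12}$ along a sequence $r\downarrow0$ with bounded ratios, with $w$ no smaller than a fixed power of $r$. Then uniqueness in law and pathwise uniqueness fail for some $\sigma(t,x)$ which is H\"older in $x$ of every order less than $1$ (Theorem \ref{nonunique}). This applies to the neutral term $c\sum_j2^{-j}X(t-2^{-j})$ and to $c$ times the Cantor measure, for every $c\in(0,1)$.

$\bullet$ There is an arbitrarily small $\lambda$, with a density in $L^p$ for all $p<2$, such that the following holds for every $\alpha\in[1/2,1)$. Equation \eqref{volterra} with $\sigma=|x|^\alpha$ has a nonzero solution. Moreover, for some $\alpha$-H\"older $\sigma:\bR\to\bR^{12}$ with $|\sigma|\equiv1$, it has a unique law and no strong solution (Theorem \ref{autonomous}). In the second case there is no state process at all in the Brownian filtration.

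$\bullet$ If $\lambda$ has a density near $0$ with $\int_{0+}r|\log r|^6\lambda(r)^2dr<\infty$, then \eqref{state} has a unique solution for Lipschitz $b$ and $1/2$-H\"older $\sigma$ (Theorem \ref{wellposed}). This covers all $L^2$ densities, and also the case $\sup_w\Gamma(r,w)=O(|\log r|^{-4})$. So the range $p<2$ in the second result is sharp, and the size of $\Gamma$ in the first is sharp up to a power of the logarithm.

The mechanism of the counterexamples is as follows. A small Brownian piece of the path returns through the neutral term as a forcing, which we call its echo. When $\Gamma$ is large, the variation of the echo far exceeds the size of the original piece. A steep diffusion coefficient keeps the state near $0$ most of the time, so the martingale part has to cancel the echo. A martingale can cancel a known path of large variation only by making a large excursion. This excursion contains a larger Brownian piece, and the process repeats. Infinitely many repetitions fit into any initial time interval.

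Constructing a second solution as a limit of vanishing perturbations is a known strategy, see Burdzy, Mueller and Perkins \cite{BMP} and Mueller, Mytnik and Perkins \cite{MMP}. So is the use of infinitely many scales, see for instance \cite{Barlow,HR}. The echo estimate is, to our knowledge, new.

Section 2 collects notation and assumptions. Section 3 proves the echo estimate. Section 4 treats well-posedness and can be read independently of Section 3. Section 5 proves non-uniqueness for rough measures, and Section 6 constructs the autonomous example.

\section{Preliminaries}

\subsection{Notations}
Functions on $[0,\infty)$ are extended by zero to negative times. We write
$$f^*(t):=\sup_{s\le t}|f(s)|,\qquad \Delta_wf(t):=f(t+w)-f(t),\qquad (\lambda*f)(t):=\int_{(0,t]}f(t-r)\lambda(dr).$$
A measure and its density are denoted by the same letter. The space $\sS^2_{\bF}$ consists of the continuous adapted processes with $E\sup_{t\le T}|X(t)|^2<\infty$. Positive constants $c,C$ may change from line to line. Define
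$$k:=\sum_{n\ge1}\lambda^{*n},\qquad K(t):=1+k((0,t]),\qquad \kappa(t):=|k|((0,t]),\qquad t\ge0.$$
Then $k$ is a finite measure on $(0,\infty)$, and $\kappa(t)\to0$ as $t\downarrow0$. For locally bounded $D$ and $N$,
$$D-\lambda*D=N\quad\Longleftrightarrow\quad D=N+k*N,$$
and in that case
\begin{equation}\label{compare}
|N(t)|\le2D^*(t),\qquad |D(t)-N(t)|\le\kappa(t)N^*(t).
\end{equation}
If $M$ is a continuous local martingale, the stochastic Fubini theorem gives
\begin{equation}\label{fubini}
M(t)+(k*M)(t)=K(t)M(0)+\int_0^tK(t-s)\,dM(s).
\end{equation}

\subsection{The State Equation}
The coefficients $b$ and $\sigma$ may be random, and are progressively measurable. The controls take values in a set $U\subseteq\bR^m$. We denote by $\cU_{ad}$ the set of progressively measurable controls for which $b(\cdot,0,u(\cdot))$, $\sigma(\cdot,0,u(\cdot))$ and $l(\cdot,0,u(\cdot))$ are square integrable on $[0,T]\times\Omega$. In Section 4 we assume:

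\medskip
(A) There is $L>0$ such that, for all values of the arguments,
$$|b(t,\psi,u)-b(t,\bar\psi,u)|\le L\|\psi-\bar\psi\|_\infty,\qquad
|\sigma(t,x,u)-\sigma(t,y,u)|^2\le L\big(|x-y|+|x-y|^2\big).$$

We distinguish two classes of delay measures.

\medskip
(H1) For some $r_0\in(0,1)$, $\lambda$ has a density on $(0,r_0)$ and $\int_0^{r_0}r|\log r|^6\lambda(r)^2\,dr<\infty$.

\medskip
(H2) $\int|\log r|\,|\lambda|(dr)<\infty$, and there are $\mu>1$, a sequence $r_j\downarrow0$ with $\sup_jr_j/r_{j+1}<\infty$, and $w_j\in[r_j^\mu,r_j/2]$, such that $\Gamma(r_j,w_j)\ge|\log r_j|^{12}$.

\begin{lem}\label{resolvent}
(i) Condition (H1) holds for $\lambda$ if and only if it holds for $k$.

(ii) If $\int|\log r|\,|\lambda|(dr)<\infty$, then $\sum_{j\ge1}\kappa(2^{-j})<\infty$.
\end{lem}

\begin{proof}
(i) Put $p(r)=\sqrt r\,|\log r|^3$. Since $p(r)/r$ decreases, $p$ is subadditive on $(0,1)$. With norms taken on $(0,r_0)$, Young's inequality gives $\|p\lambda^{*n}\|_2\le n\|p\lambda\|_2\|\lambda\|_1^{n-1}$. Summing over $n$ proves one direction. For the other, decrease $r_0$ so that $\kappa(r_0)<1$, and use $\lambda=-\sum_{n\ge1}(-k)^{*n}$ on $(0,r_0)$.

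(ii) Since $\log^+(1/r)$ decreases, its integral against $|\lambda|^{*n}$ is at most $\|\lambda\|^{n-1}$ times its integral against $|\lambda|$. Hence $\int\log^+(1/r)\,|k|(dr)<\infty$, which is the claim.
\end{proof}

\begin{rmk}\label{examples}
If $\sup_w\Gamma(r,w)=O(|\log r|^{-4})$, then letting $w\to0$ shows that $k$ has a density near $0$, with $r\int_r^{2r}k^2=O(|\log r|^{-8})$. Thus (H1) holds. To check (H2) for $\lambda\ge0$, note that $\Delta_wK(t)\ge\lambda((t,t+w])$. Here are three examples, with $\delta=1$ and $0<c<1$.

$\bullet$ The density $\lambda(r)=c\gamma r^{\gamma-1}$ satisfies (H1) for every $\gamma>0$. For $\gamma\le1/2$ and $\sigma\equiv1$, the solution of \eqref{volterra} is not a semimartingale, because $K'$ is not locally square integrable \cite{BP}.

$\bullet$ Let $\lambda$ have mass $c2^{-j}$ at $2^{-j}$, $j\ge1$. For $r=\frac34 2^{-j}$ and $w=r^4$ we get $\Gamma(r,w)\ge c\,r^{-1/2}$. So (H2) holds.

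$\bullet$ Let $\lambda$ be $c$ times the Cantor measure. Take $r=2\cdot3^{-j}$ and $w=2\cdot3^{-5j}$. The interval $[r,2r]$ contains $2^{4j}$ Cantor intervals of length $w/2$ and mass $c2^{-5j}$. Hence $\Gamma(r,w)^2$ is at least a constant times $6^{-j}(3/2)^{5j}=(81/64)^j$. So (H2) holds.
\end{rmk}

The counterexamples concern the equation
\begin{equation}\label{basic}
X(t)-(\lambda*X)(t)=x+\int_0^t\sigma(s,X(s))\,dW(s)
\end{equation}
with deterministic $\sigma$. For $x=0$ this is \eqref{state} with $b=0$ and $\phi=0$. We use $x\ne0$ only when $\lambda$ has a density, so that $X$ is continuous on $[0,T]$. A weak solution may live on any filtered space. A strong solution is adapted to the augmented filtration of $W$.

Equation \eqref{basic} is a path-dependent It\^o equation for $N=X-\lambda*X$, and $N\mapsto N+k*N$ is Lipschitz in the uniform norm. So the following standard facts apply, see \cite[Chapter IV]{IW} and \cite[Chapter 6]{Mao}. Lipschitz coefficients give a unique adapted solution, also for \eqref{state}. If $\sigma$ is continuous in the state and of linear growth, a weak solution exists. For such $\sigma$, if $X_n$ solves \eqref{basic} with $x_n\to0$ and $\sigma_n\to\sigma$ uniformly, then the laws of $(X_n,W)$ are tight, and every limit point is a weak solution with $x=0$. The last two facts also hold for a pair of equations driven by the same $W$.

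\section{Echo Estimate}
Suppose that a martingale has nearly constant volatility on a short random interval. The next lemma shows that its later behavior cannot cancel the resulting echo, unless the martingale becomes large.

\begin{lem}\label{echo}
Let $B$ be a one-dimensional Brownian motion, and let $M=M(0)+\int_0^\cdot v\,dB$ with $M(0)$ deterministic. Let $Z$ be either $M+k*M$ or $k*M$. Let $0<w\le r/2$, $\kappa(3r)\le1$, $\eps\in(0,1)$ and $\nu,\tau,R>0$. Let $\theta$ and $S$ be stopping times such that $\theta+\tau\le r/2$ and $|M|\le R$ on $[0,S]$. Put $f:=\one_{[r,2r]}\Delta_wK$ and
$$\Theta:=\frac{\nu}{w}\int_{\bR}\Big(\int_0^\tau f(t-s)^2\,ds\Big)^{1/2}dt,\qquad
\cI:=\frac1w\int_r^{5r/2}|\Delta_wZ(t)|\,dt,$$
$$\cE:=\big\{\,|v/\nu-1|\le\eps^2\ \text{a.e. on }[\theta,\theta+\tau]\,\big\}.$$
If $\Theta>0$, then
$$P\big(\cE\cap\{S>3r\}\cap\{\cI\le\eps\Theta/8\}\big)\le6\eps+\frac{256R^2}{\eps^2\Theta^2}.$$
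\end{lem}

\begin{proof}
Let $\tilde K=K$ or $\tilde K=K-\one_{[0,\infty)}$, according to the choice of $Z$, and put $g=\Delta_w\tilde K$. Integrals in $t$ are over $[r,5r/2]$. By \eqref{fubini},
$$\Delta_wZ(t)=g(t)M(0)+\int_0^{3r}g(t-s)\,dM(s).$$
Let $\tilde v=v$ where $|v/\nu-1|\le\eps^2$, and $\tilde v=\nu$ elsewhere. Define $F=F_0+F_1+F_2$ by
$$F_0(t)=g(t)M(0)+\int_0^\theta g(t-s)\,dM(s),\qquad F_1(t)=\nu\int_\theta^{\theta+\tau}g(t-s)\,dB(s),$$
$$F_2(t)=\int_\theta^{\theta+\tau}g(t-s)(\tilde v(s)-\nu)\,dB(s).$$
Given $\sF_\theta$, the variable $F_0(t)$ is known, and $F_1(t)$ is centered Gaussian with standard deviation
$$\beta(t)=\nu\Big(\int_0^\tau g(t-\theta-s)^2ds\Big)^{1/2}.$$
Since $|g|\ge|f|$ and $\theta+\tau\le r/2$, we have $\int\beta\,dt\ge w\Theta$.

The bound on the Gaussian density gives $P(|F_0(t)+F_1(t)|<\eps\beta(t)\mid\sF_\theta)\le\eps$. By Markov's inequality, outside an event of probability $2\eps$, the times at which $|F_0+F_1|<\eps\beta$ carry at most half of $\int\beta\,dt$. Then $\int|F_0+F_1|\,dt\ge\frac\eps2\int\beta\,dt$. Also $E[\,|F_2(t)|\mid\sF_\theta]\le\eps^2\beta(t)$, so $\int|F_2|\,dt\le\frac\eps4\int\beta\,dt$ outside an event of probability $4\eps$. Therefore
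\begin{equation}\label{Flarge}
P\Big(\frac1w\int|F(t)|\,dt<\frac{\eps\Theta}4\Big)\le6\eps.
\end{equation}

The function $\Psi=\operatorname{sign}F$ is known at time $\theta+\tau$. On $\cE$, the stochastic Fubini theorem gives
$$\cI\ge\frac1w\int\Psi(t)\Delta_wZ(t)\,dt=\frac1w\int|F(t)|\,dt+\int_{\theta+\tau}^{3r}H(s)\,dM(s),$$
where $H(s):=w^{-1}\int\Psi(t)g(t-s)\,dt$. Here $|H|$ is at most the variation of $\tilde K$ on $(-\infty,3r]$, so $|H|\le2$. On $\{S>3r\}$ we may replace $M$ by $M(\cdot\wedge S)$ in the last integral, which then has second moment at most $4R^2$. Chebyshev's inequality and \eqref{Flarge} complete the proof.
\end{proof}

\section{Well-posedness of NSFDEs}
In this section we assume (H1). The difference of two solutions need not be a semimartingale. We compare it with a semimartingale which includes the echo of a given scale only at times when that echo is significant relative to the difference.

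\begin{prop}\label{zero}
Suppose that (H1) holds. On any filtered probability space, let $M$ be a continuous local martingale and $\Phi$ an absolutely continuous adapted process, both starting from $0$. Let $D-\lambda*D=M+\Phi$, and suppose that
\begin{equation}\label{ineq}
d\la M\ra(t)\le L\big(|D(t)|+|D(t)|^2\big)\,dt,\qquad|\Phi'(t)|\le LD^*(t).
\end{equation}
Then $D=0$ on $[0,T]$ almost surely.
\end{prop}

\begin{proof}
Constants depend only on $\lambda$ and $L$. By stopping $M$ and $\Phi$ at $T$, we may assume \eqref{ineq} for all $t\ge0$.

\textbf{Step 1}: \emph{Decomposition of the kernel.} Take a smooth $\psi$, supported in $[1,4]$, with $\sum_{j\in\mathbb Z}\psi(2^jt)=1$ for $t>0$. For large $j$ put
$$h_j=2^{-j},\qquad K_j(t)=(K(t)-1)\psi(2^jt),\qquad\gamma_j=h_j+\sqrt{h_j}\,\|K_j'\|_2.$$
Let $c_j=\sqrt{h_j}\,\|k\|_{L^2(h_j,4h_j)}$. By Lemma \ref{resolvent}, $\sum j^6c_j^2<\infty$, so $\sum j^2c_j<\infty$. On $(0,4h_j]$ we have $|K-1|\le2\sum_{n\ge j}c_n$. Hence $\gamma_j\le h_j+C\sum_{n\ge j}c_n$, and
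\begin{equation}\label{dini}
\sum_jj\gamma_j<\infty.
\end{equation}
Fix a large $i$, such that $\eta_i:=\sum_{j\ge i}\gamma_j\le1/4$ and $Lh_i\le1$. Let $0<\rho<\eps<1/4$, and
$$S=\inf\{t:|D(t)|\ge\eps\}\wedge h_i.$$
We stop $M$ and $\Phi$ at $S$. Then $|M|\le3\eps$ by \eqref{compare} and \eqref{ineq}. On $[0,S]$,
$$D=M+\Phi+k*\Phi+\sum_{j\ge i}A_j,\qquad A_j(t):=(K_j'*M)(t)=\int_0^tK_j(t-s)\,dM(s).$$
The series converges uniformly, since $\|K_j'\|_1\le2\gamma_j$. Each $A_j$ is absolutely continuous, with derivative $\int_0^tK_j'(t-s)\,dM(s)$.

\textbf{Step 2}: \emph{A comparable semimartingale.} A cell of generation $j\ge i$ is an interval $I=[a,a+h_j)$ with $a\in h_j\mathbb Z\cap[0,h_i]$. For such a cell put
$$\xi_I=\gamma_j^{-1}\Big(|A_j(a)|+\int_I|A_j'(t)|\,dt\Big).$$
This variable depends only on the increments of $M$ on $[a-4h_j,a]$. We have $\|K_j\|_\infty\le2\gamma_j$ and $h_j\|K_j'\|_2^2\le\gamma_j^2$. So the It\^o isometry gives, for each generation,
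\begin{equation}\label{bessel}
\sum_IE\,\xi_I^2\le CE\la M\ra(S).
\end{equation}
The same bound holds for any other continuous square integrable martingale which starts from $0$ and is stopped at $S$.

If $\xi_I>\rho$, let $T_I$ be the first time in $I\cap[0,S]$ at which $|D|\le\xi_I$. If there is no such time, or if $\xi_I\le\rho$, let $T_I=\infty$. This is a stopping time. Call $I$ \emph{active} if $T_I<\infty$. Define
$$V(t)=\Phi(t)+(k*\Phi)(t)+\sum_{j\ge i}\sum_IA_j(t)\one_{\{t\in I,\ t\ge T_I\}},\qquad Y=M+V,$$
where the inner sum is over the cells of generation $j$. Let $Q_j$ be the sum of $\xi_I$ over the active cells of generation $j$. The variation $\|V\|$ of $V$ on $[0,S]$ satisfies
\begin{equation}\label{varV}
\|V\|\le Ch_iD^*(S)+3\sum_{j\ge i}\gamma_jQ_j.
\end{equation}
By \eqref{bessel}, $EQ_j\le C\eps^2/\rho$. Thus $V$ is an adapted c\`adl\`ag process of integrable variation, and $V(0)=0$.

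If $t\in I\cap[0,S]$ and $t<T_I$, then $|A_j(t)|\le\gamma_j\xi_I\le\gamma_j(|D(t)|+\rho)$. Hence, on $[0,S]$,
\begin{equation}\label{DY}
|D-Y|\le\tfrac14(|D|+\rho),\qquad|D|\le2|Y|+\rho,\qquad|Y|\le2\eps.
\end{equation}

\textbf{Step 3}: \emph{Estimates for $Y$.} Put
$$m=E|M(S)|+E\|V\|+\rho,\qquad\Lambda=\log^+(\eps/m).$$
For a convex $C^2$ function $f$ with $|f'|\le1$, It\^o's formula gives
\begin{equation}\label{ito}
\Big|Ef(Y(S))-f(0)-\frac12E\int_0^Sf''(Y)\,d\la M\ra\Big|\le E\|V\|.
\end{equation}
The choice $f(y)=\sqrt{R^2+y^2}$ yields
\begin{equation}\label{occupation}
E\int_0^S\one_{\{|Y|\le R\}}\,d\la M\ra\le CRm,\qquad R>0.
\end{equation}
Next, as in \cite{YW}, choose $f$ even, with $f(0)=0$, such that $f''$ is supported in $[-\sqrt\rho,\sqrt\rho]$, $\int_0^\infty f''=1$, and $0\le f''(y)\le4/((|y|+\rho)|\log\rho|)$. Then $f(y)\ge|y|-\sqrt\rho$. By \eqref{ineq} and \eqref{DY}, $d\la M\ra\le4L(|Y|+\rho)\,dt$. So \eqref{ito} gives $E|Y(S)|\le E\|V\|+C/|\log\rho|$, and therefore
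\begin{equation}\label{yw}
m\le3E\|V\|+C/|\log\rho|.
\end{equation}
The inequalities of Doob and Markov give $P(Y^*(S)>x)\le2m/x$. Integrating over $x\le2\eps$ and using \eqref{DY}, we get
\begin{equation}\label{maximal}
ED^*(S)\le Cm(1+\Lambda).
\end{equation}
Finally, let $N_x$ be the number of downcrossings of $[3x,5x]$ by $Y$ on $[0,S]$, plus the same number for $-Y$. Sum the increments of $\pm Y$ over the attempted downcrossings, as in Doob's inequality. The martingale part has mean zero, so
\begin{equation}\label{crossing}
2x\,EN_x\le2E\|V\|+2E|Y(S)|\le4m.
\end{equation}

\textbf{Step 4}: \emph{Counting active cells.} For $x\ge\rho$, let $n_j(x)$ be the number of active cells of generation $j$ with $x<\xi_I\le2x$. We claim that
\begin{equation}\label{count}
E\,n_j(x)\le C\min\{2^j,\ m/x,\ \eps m/x^2\}.
\end{equation}
The first bound counts all cells. The third follows from \eqref{bessel}, since $E\la M\ra(S)=EM(S)^2\le3\eps m$. For the second we split the cells into two groups.

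Suppose first that $|D|\le8x$ on $[a-4h_j,a]$. Then $\xi_I$ does not change when $M$ is replaced by $\int\one_{\{|D|\le8x\}}dM$. By \eqref{DY}, $|D|\le8x$ implies $|Y|\le11x$. So \eqref{bessel} and \eqref{occupation} bound the expected number of these cells by $Cm/x$.

For any other cell counted in $n_j(x)$, the process $|D|$ passes from above $8x$ to at most $2x$ during $[a-4h_j,T_I]$. By \eqref{DY}, $Y$ or $-Y$ makes a downcrossing of $[3x,5x]$ within $[a-4h_j,a+h_j)\cap[0,S]$. These intervals form five families of disjoint intervals. So there are at most $5N_x$ such cells, and \eqref{crossing} proves \eqref{count}.

Now sum $2x\,En_j(x)$ over $x=2^n\rho$, $n\ge0$. The ranges $x\le2^{-j}m$ and $x>\eps$ each contribute at most $Cm$. There are at most $C(j+\Lambda)$ other values of $x$, and each contributes at most $Cm$. Thus $EQ_j\le Cm(j+\Lambda)$.

\textbf{Step 5}: \emph{Conclusion.} By \eqref{varV}, \eqref{yw}, \eqref{maximal} and $h_i\le\gamma_i$,
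$$m\le C_1m\Big(\sum_{j\ge i}j\gamma_j+\eta_i\Lambda\Big)+\frac{C}{|\log\rho|},$$
where $C_1$ is independent of $i$, $\eps$ and $\rho$. Take $i$ so large that $C_1\sum_{j\ge i}j\gamma_j\le1/4$. Then either $C_1\eta_i\Lambda\ge1/4$ or $m\le2C/|\log\rho|$. In both cases, with $c=1/(4C_1)$,
$$m\le\eps e^{-c/\eta_i}+2C/|\log\rho|.$$
Moreover $\eps P(D^*(h_i)\ge\eps)\le E|D(S)|\le2m$ by \eqref{DY}. Letting $\rho\to0$ and then $\eps\to0$, we obtain
$$P\big(D^*(h_i)>0\big)\le2e^{-c/\eta_i}.$$
Return to the unstopped processes. If we shift them by $nh_i$ and multiply them by the indicator of $\{D^*(nh_i)=0\}$, they satisfy the same hypotheses. Hence
$$P\big(D^*(T)>0\big)\le2(2^iT+1)\,e^{-c/\eta_i}.$$
By \eqref{dini}, $i\eta_i\to0$. So the right side tends to $0$ as $i\to\infty$.
\end{proof}

\begin{thm}\label{wellposed}
Suppose that (A) and (H1) hold. Then for every $u(\cdot)\in\cU_{ad}$, equation \eqref{state} has a unique continuous $\bF$-adapted solution $X_u$, and $X_u\in\sS^2_{\bF}$. Moreover, let $\sigma_n\to\sigma$ uniformly, where each $\sigma_n$ is uniformly Lipschitz in $x$, and let $X_{n,u}$ be the corresponding solutions. Then
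\begin{equation}\label{stability}
\lim_{n\to\infty}\ \sup_{u(\cdot)\in\cU_{ad}}E\sup_{t\le T}|X_{n,u}(t)-X_u(t)|^2=0.
\end{equation}
\end{thm}

\begin{proof}
Uniqueness follows from Proposition \ref{zero}. For the rest we follow the idea of Gy\"ongy and Krylov \cite{GK}.

Let $D_n$ be the difference of two solutions with a common control $u_n$, whose diffusion coefficients both converge uniformly to $\sigma$. Then $D_n-\lambda*D_n=M_n+\Phi_n$, where
$$d\la M_n\ra\le\big[2L(|D_n|+|D_n|^2)+e_n\big]dt,\qquad|\Phi_n'|\le LD_n^*,$$
with constants $e_n\to0$. By the Burkholder--Davis--Gundy and Gronwall inequalities, every moment of $D_n^*(T)$ is bounded in $n$. So the triples $(M_n,\la M_n\ra,\Phi_n)$ are tight. In any limit, the first component is a martingale in the filtration of the triple, and the second is its bracket. The two inequalities pass to the limit in integrated form. By Proposition \ref{zero} and uniform integrability, $E|D_n^*(T)|^2\to0$.

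By (A), the mollifications of $\sigma$ in $x$ are Lipschitz and converge uniformly to $\sigma$. Apply the preceding paragraph to two arbitrary subsequences of them, with a fixed control. It shows that the solutions form a Cauchy sequence in $\sS^2_{\bF}$. The limit solves \eqref{state}. Applying it to $X_{n,u_n}-X_{u_n}$, with arbitrary controls $u_n$, gives \eqref{stability}.
\end{proof}

Let $J_n$ be the cost functional with $\sigma_n$ in place of $\sigma$. The following is immediate from \eqref{stability}.

\begin{cor}\label{cost}
In Theorem \ref{wellposed}, suppose also that $l$ is uniformly Lipschitz in the path. Then $J_n\to J$ uniformly on $\cU_{ad}$. In particular, optimal controls for $J_n$, when they exist, form a minimizing sequence for $J$.
\end{cor}

\section{Non-uniqueness}
We now show that every measure satisfying (H2) admits a counterexample.

\begin{thm}\label{nonunique}
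Suppose that (H2) holds and $d=1$. Then there is a bounded Borel function $\sigma:[0,T]\times\bR\to[0,\infty)$, with $\sigma(t,0)=0$ and
$$\sup_{t}\,\sup_{x\ne y}\frac{|\sigma(t,x)-\sigma(t,y)|}{|x-y|^\alpha}<\infty\qquad\text{for every }\alpha\in(0,1),$$
such that \eqref{basic} with $x=0$ has a weak solution with $X^*(t)>0$ for all $t>0$, almost surely. Since $0$ is also a solution, both uniqueness in law and pathwise uniqueness fail.
\end{thm}

\begin{proof}
\textbf{Step 1}: \emph{The coefficient.} Passing to a subsequence, we may assume that $8\le r_j/r_{j+1}\le C$ and $r_j\le8^{-j}$. Then $w_j\ge C^{-j}$ and $\Gamma(r_j,w_j)\ge j^{12}$. Put
$$t_j=4r_j,\qquad\ell_j=(j!)^{-2},\qquad\nu_j=\frac{j\ell_j}{\sqrt{r_j}},\qquad\tau_j=j^{-8}r_j,\qquad\eps_j=8\big(\kappa(t_j)+j^{-2}\big).$$
By Lemma \ref{resolvent}, $\sum\eps_j<\infty$. Fix $j_0$ such that $t_j\le T$, $\eps_j\le1/2$ and $\nu_j\le\ell_j/(4w_j)$ for all $j\ge j_0$. Let $\sigma_j$ be the even continuous function with
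$$\sigma_j(x)=x/w_j\quad\text{on }[0,\ell_j],\qquad\sigma_j(x)=\nu_j\quad\text{on }[(1+j^{-2})\ell_j,\infty),$$
which is affine in between. Then $\sigma_j(x)\ge\nu_j$ for $|x|\ge\ell_j/4$. Define $\sigma(t,x)=\sigma_j(x)$ for $t\in(t_{j+1},t_j]$, $j\ge j_0$, and $\sigma=0$ at all other times. We have
$$|\sigma_j(x)-\sigma_j(y)|\le w_j^{-1}\min\{j^2|x-y|,\ \ell_j\}\le C^jj^2\ell_j^{1-\alpha}|x-y|^\alpha.$$
For each $\alpha<1$ the constant on the right is bounded in $j$, so $\sigma$ has the stated regularity.

For $n>j_0$ define $\sigma^n=\nu_n$ for $t\le\tau_n$, $\sigma^n=0$ for $\tau_n<t\le t_n$, and $\sigma^n=\sigma$ for $t>t_n$. These coefficients are Lipschitz in $x$ and converge uniformly to $\sigma$. Let $X=X_n$ solve \eqref{basic} with $x=0$ and coefficient $\sigma^n$. Put $v(t)=\sigma^n(t,X(t))$ and $M=\int v\,dW$, so that $X=M+k*M$. For $j_0\le j<n$ define
$$S_j=\inf\{t:|X(t)|\ge\ell_j\},\qquad
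\theta_j=\inf\big\{t\ge S_j:|M(t)|\notin(\ell_j/2,(1+\eps_j)\ell_j)\big\}\wedge\tfrac72r_j,$$
and let $\theta_n=0$. For $j_0\le j\le n$ let
$$\cE_j=\{v=\nu_j\ \text{on }[\theta_j,\theta_j+\tau_j]\}.$$
Then $P(\cE_n)=1$ and $\theta_{j+1}+\tau_{j+1}\le t_{j+1}\le r_j/2$. In Steps 2--4 we take $j_0\le j<n$, and constants do not depend on $j$ or $n$.

\textbf{Step 2}: \emph{The level $\ell_j$ is not reached too early.} Let $\zeta$ be the minimum of $t_{j+1}$ and the first time at which $|M|=\ell_j/2$. By \eqref{compare}, $|X|<\ell_j$ on $[0,\zeta]$. If $t\le\zeta$ and $|M(t)|\ge\ell_j/4$, then $|X(t)|\ge\ell_j/8\ge2\ell_{j+1}$. At such a time, $v(t)=\nu_i$ if $t\in(t_{i+1},t_i]$ with $j<i<n$, and $v(t)\le\nu_n$ if $t\le t_n$. It\^o's formula for $((|M|-\ell_j/4)^+)^2$ gives
$$\frac{\ell_j^2}{16}\,P\big(|M(\zeta)|=\ell_j/2\big)\le\sum_{i>j}\nu_i^2t_i=4\sum_{i>j}i^2\ell_i^2\le Cj^{-2}\ell_j^2.$$
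Therefore
\begin{equation}\label{early}
P(S_j\le t_{j+1})\le Cj^{-2}.
\end{equation}

\textbf{Step 3}: \emph{The echo drives the state to the level $\ell_j$.} Apply Lemma \ref{echo} with $Z=X$ and
$$(r,w,S,R,\eps)=(r_j,w_j,S_j,2\ell_j,j^{-2}),\qquad(\theta,\tau,\nu)=(\theta_{j+1},\tau_{j+1},\nu_{j+1}).$$
The function $t\mapsto\int_0^\tau f(t-s)^2ds$ is bounded by $\|f\|_2^2$ and has integral $\tau\|f\|_2^2$. So its square root has integral at least $\tau\|f\|_2$, and
$$\Theta\ge\nu_{j+1}\tau_{j+1}\frac{\Gamma(r_j,w_j)}{\sqrt{r_j}}\ge cj^{5}\ell_{j+1}\ge cj^3\ell_j.$$
Thus $\eps\Theta\ge cj\ell_j$, and the bound in Lemma \ref{echo} is at most $Cj^{-2}$.

On $\{S_j>3r_j\}$ we have $v=|X|/w_j$ on $[r_j,3r_j]$. Hence, on this event,
$$\cI\le2\int_{r_j}^{3r_j}v(t)\,dt\le C\la M\ra(S_j\wedge3r_j)^{1/2}.$$
The right side has second moment at most $C\ell_j^2$. So it exceeds $\eps\Theta/8$ with probability at most $Cj^{-2}$. Together these two bounds give
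\begin{equation}\label{climb}
P\big(\cE_{j+1}\cap\{S_j>3r_j\}\big)\le Cj^{-2}.
\end{equation}

\textbf{Step 4}: \emph{A new Brownian piece appears.} Work on the event $G=\{t_{j+1}<S_j\le3r_j\}$, which belongs to $\sF_{S_j}$. By \eqref{compare}, $|M(S_j)|$ differs from $\ell_j$ by at most $2\kappa(t_j)\ell_j\le\eps_j\ell_j/4$. On $[S_j,\theta_j]$ we have $|X|\ge\ell_j/4$, so $v\ge\nu_j$. Therefore
$$\nu_j^2\,E[(\theta_j-S_j)\one_G]\le E[(M(\theta_j)-M(S_j))^2\one_G]\le\ell_j^2,$$
and $P(G\cap\{\theta_j=\frac72r_j\})\le2j^{-2}$.

On $[S_j,\theta_j]$, the process $(1+\eps_j)\ell_j-|M|$ is a bounded nonnegative martingale, and it starts below $2\eps_j\ell_j$. So $P(G\cap\{|M(\theta_j)|=\ell_j/2\})\le4\eps_j$.

On the rest of $G$ we have $|M(\theta_j)|=(1+\eps_j)\ell_j$. After $\theta_j$, as long as $t\le t_j$ and $|M-M(\theta_j)|\le j^{-2}\ell_j$, we get
$$|X(t)|\ge\big(1+\eps_j-j^{-2}-2\kappa(t_j)\big)\ell_j\ge(1+j^{-2})\ell_j,$$
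and hence $v(t)=\nu_j$. By Doob's inequality this lasts for the time $\tau_j$, except with probability at most $\nu_j^2\tau_j\,j^4\ell_j^{-2}=j^{-2}$. Thus
\begin{equation}\label{renew}
P(G\setminus\cE_j)\le C\eps_j.
\end{equation}

\textbf{Step 5}: \emph{Passage to the limit.} By \eqref{early}, \eqref{climb} and \eqref{renew}, $P(\cE_j^c)\le P(\cE_{j+1}^c)+C\eps_j$. Since $P(\cE_n)=1$, another use of \eqref{climb} gives
$$P\big(X_n^*(3r_j)\ge\ell_j\big)\ge1-C\sum_{i\ge j}\eps_i,\qquad n>j\ge j_0.$$
The event on the left is closed in the uniform topology. So the bound holds for every limit point $X$ of $(X_n)$, and such a limit point is a weak solution for $\sigma$. Letting $j\to\infty$ gives $P(X^*(t)>0)=1$ for each $t>0$.
\end{proof}

\begin{rmk}
Corollary \ref{cost} also fails under (H2), even without a control. Both $\sigma^n$ and $\sigma\one_{\{t>t_n\}}$ are Lipschitz in $x$ and converge uniformly to $\sigma$. The cost $E\int_0^T|X(t)|\,dt$ has a positive lower limit along the first sequence, and it equals $0$ along the second.
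\end{rmk}

\section{An Autonomous Example}
In Theorem \ref{nonunique} the measure was given, and the coefficient was built for it. We now construct one measure for which the usual power coefficients already fail.

\begin{thm}\label{autonomous}
There is a signed measure $\lambda$ on $(0,\delta]$, of arbitrarily small total variation, such that its density belongs to $L^p$ for all $p\in[1,2)$, its kernel $K$ is H\"older continuous on $[0,\delta]$ of every order less than $1$, and the following statements hold for all $\alpha\in[1/2,1)$ and $T>0$.

(i) For $d=1$, $\sigma(y)=|y|^\alpha$ and $x=0$, equation \eqref{basic} has a weak solution with $X^*(t)>0$ for all $t>0$, almost surely.

(ii) For $d=12$ there is an $\alpha$-H\"older function $\sigma:\bR\to\bR^{1\times12}$ with $|\sigma|\equiv1$, such that \eqref{basic} with $x=0$ has a weak solution, which is unique in law and Gaussian, but has no strong solution.
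\end{thm}

We first construct $\lambda$. Put
$$r_j=8^{-j},\qquad w_j=2^{-j^2},\qquad p_j=2^{\lceil j^{3/2}\rceil}w_j.$$
For large $j$, the ratio $r_j/p_j$ is an integer. Fix a nonzero smooth $\chi\ge0$ with support in $(0,1)$, and let
$$K_j(t)=a_j\sum_{0\le i<r_j/p_j}\chi\Big(\frac{t-r_j-ip_j}{w_j}\Big),\qquad\text{with }a_j>0\text{ chosen so that }\|K_j\|_2=j!\,w_j.$$
The support of $K_j$ lies in $(r_j,2r_j)$ and has measure at most $2^{-j^{3/2}}$. Since $\|K_j'\|_2=Cj!$, H\"older's inequality gives
$$\|K_j'\|_p\le C\,j!\,2^{-(1/p-1/2)j^{3/2}},\qquad1\le p<2.$$
Hence $\tilde k=\sum_{j\ge j_1}K_j'$ belongs to all these spaces, and $\|\tilde k\|_1$ is as small as we wish when $j_1$ is large. Let $\lambda$ be the restriction of $-\sum_{n\ge1}(-\tilde k)^{*n}$ to $(0,\delta]$. By Young's inequality, $\lambda$ has the same two properties. On $[0,\delta]$ we have $k=\tilde k$ and $K=1+\sum_{j\ge j_1}K_j$. Since $a_j=w_j^{1-o(1)}$, the H\"older norms of the $K_j$ of any order less than $1$ are summable. For large $j$,
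\begin{equation}\label{small}
\kappa(4r_j)\le2^{-j},\qquad\|K-1\|_{L^2(0,3r_j)}\le2\,j!\,w_j.
\end{equation}

Now fix $\alpha\in[1/2,1)$, and define the levels $\ell_j$ by $\ell_j^{2-2\alpha}=w_j^\alpha$. Choose $\bar\alpha\in(\alpha,1)$ so close to $\alpha$ that
\begin{equation}\label{eta}
\ell_j^{2-2\bar\alpha}w_j^{1-2\bar\alpha}=w_j^\eta\qquad\text{with }\eta>0.
\end{equation}
This is possible because $\eta\to1-\alpha$ as $\bar\alpha\downarrow\alpha$.

\begin{prop}\label{cascade}
For each large $n$, let $D-\lambda*D=M=\ell_n+\int_0^\cdot v\,dB$, where $B$ is a one-dimensional Brownian motion. Suppose that there are $c_0,c_1>0$ and $j_2$, independent of $n$, such that

(a) $v\ge c_0|D|^{\bar\alpha}$ whenever $|D|\le c_0$;

(b) $|v/(c_1\ell_j^\alpha)-1|\le j^{-4}$ whenever $j\ge j_2$ and $\big||D|/\ell_j-1\big|\le j^{-5}$.

\noindent Then there are $C$ and $j_0$, independent of $n$, such that $P(D^*(3r_j)\ge\ell_j)\ge1-C/j$ for $j_0\le j\le n$.
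\end{prop}

\begin{proof}
Throughout, $j\le n$ is large. Put $A=k*M=D-M$, and
$$S_j=\inf\{t:|D(t)|\ge\ell_j\},\qquad\theta_j=S_j\wedge3r_j,\qquad\nu_j=c_1\ell_j^\alpha,\qquad\tau_j=j^{-12}w_j^\alpha,$$
$$\cE_j=\big\{|v/\nu_j-1|\le j^{-4}\ \text{on }[\theta_j,\theta_j+\tau_j]\big\}.$$
Then $S_n=0$ and $\theta_j+\tau_j\le4r_j=r_{j-1}/2$.

\textbf{Step 1}: \emph{A nearly Brownian piece.} Suppose that $S_j\le3r_j$. After $S_j$, as long as $t\le4r_j$ and $|M-M(S_j)|\le\frac12j^{-5}\ell_j$, we have $|A|\le3\cdot2^{-j}\ell_j$ by \eqref{compare} and \eqref{small}. Then $|D-D(S_j)|\le j^{-5}\ell_j$, so (b) applies, and in particular $v\le2\nu_j$. Doob's inequality gives
\begin{equation}\label{source}
P\big(\{S_j\le3r_j\}\setminus\cE_j\big)\le C\nu_j^2\tau_j\,j^{10}\ell_j^{-2}\le Cj^{-2}.
\end{equation}

\textbf{Step 2}: \emph{Lower bound for the echo.} Let $j<n$. Write $r,w,\ell$ for $r_j,w_j,\ell_j$, and let $G=\{S_j>3r\}$. Apply Lemma \ref{echo} with $Z=A$, $S=S_j$, $R=2\ell$, $\eps=j^{-2}$ and $(\theta,\tau,\nu)=(\theta_{j+1},\tau_{j+1},\nu_{j+1})$.

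Since $p_j\ge2w$, we have $|f|\ge K_j$. Since $\alpha<1$, we have $2p_j\le\tau\le r/2$. The function $K_j$ has period $p_j$ on $[r,2r]$. Therefore
$$\int_0^\tau f(t-s)^2ds\ge\frac{\tau}{2r}\|K_j\|_2^2,\qquad t\in[3r/2,2r].$$
It follows that $\Theta\ge c\sqrt r\,\nu\sqrt\tau\,j!$. Here $\nu\sqrt\tau=c_1(j+1)^{-6}\ell_{j+1}$ and $\ell_{j+1}\ge C^{-j}\ell$. Hence $\eps\Theta/8\ge C_2^{-j}j!\,\ell$ for some constant $C_2$, and Lemma \ref{echo} gives
\begin{equation}\label{lower}
P\big(\cE_{j+1}\cap G\cap\{\cI\le C_2^{-j}j!\,\ell\}\big)\le Cj^{-2}.
\end{equation}

\textbf{Step 3}: \emph{Upper bound for the echo.} We claim that
\begin{equation}\label{upper}
E[\cI\one_G]\le C(j!)^{2/3}\ell.
\end{equation}
In this step we stop $M$ at $S_j\wedge3r$, and define $A$ and $D$ from the stopped martingale. This changes nothing on $G$ up to time $3r$. Now $|M|\le2\ell$. By Tanaka's formula, the local time of $M$ at any level has mean at most $4\ell$. So for every Borel $g\ge0$,
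\begin{equation}\label{local}
E\int g(M)\,d\la M\ra\le4\ell\int_{\bR}g(y)\,dy.
\end{equation}
Put $q=(j!)^{1/3}$, $h=q^3w\ell$ and $z=qh$. By \eqref{fubini}, \eqref{small} and the It\^o isometry,
\begin{equation}\label{L2}
E\int_0^{3r}A(t)^2\,dt\le16h^2.
\end{equation}

Call a time $t\le3r$ \emph{bad} if $|A(t)|>z$ or $|D(t)|>h/q$. By \eqref{L2}, the times with $|A|>z$ have mean measure at most $16q^{-2}$. At any other bad time,
$$|M|+z\le|D|+2z\le3q^2|D|.$$
On $G$, condition (a) then gives $v^2\ge cq^{-4}(|M|+z)^{2\bar\alpha}$. By \eqref{local}, the mean measure on $G$ of these times is at most
$$Cq^4E\int(|M|+z)^{-2\bar\alpha}\,d\la M\ra\le Cq^4\ell z^{1-2\bar\alpha}\le Cq^4w^\eta\le q^{-2}.$$
Here we used $\bar\alpha>1/2$, $z\ge w\ell$ and \eqref{eta}. By the Cauchy--Schwarz inequality and \eqref{L2}, the times $t$ for which $t$ or $t+w$ is bad contribute at most $Ch/q$ to $wE[\cI\one_G]$.

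If neither $t$ nor $t+w$ is bad, then $|M(t)|\le2z$, $|M(t+w)|\le2z$, and
$$|\Delta_wA(t)|\le2h/q+|\Delta_wM(t)|\le2h/q+4|M(\zeta_t)-M(t)|,$$
where $\zeta_t=\inf\{s\ge t:|M(s)|\ge3z\}\wedge(t+w)$. By \eqref{local},
$$\int_r^{5r/2}E|M(\zeta_t)-M(t)|^2\,dt\le wE\int\one_{\{|M|\le3z\}}\,d\la M\ra\le24wz\ell=24h^2/q^2.$$
So these times also contribute at most $Ch/q$. Since $h/(qw)=q^2\ell$, this proves \eqref{upper}.

\textbf{Step 4}: \emph{Iteration.} By \eqref{upper} and Markov's inequality,
$$P\big(G\cap\{\cI>C_2^{-j}j!\,\ell\}\big)\le CC_2^j(j!)^{-1/3}\le j^{-2}.$$
With \eqref{lower}, this gives $P(\cE_{j+1}\cap G)\le Cj^{-2}$. By \eqref{source},
$$P(S_j>3r_j)\le P(S_{j+1}>3r_{j+1})+Cj^{-2}.$$
Since $S_n=0$, summing these inequalities proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{autonomous}]
(i) Let $D$ be a weak solution of \eqref{basic} with $x=\ell_n$. Then $v=|D|^\alpha$ satisfies (a) and (b) with $c_0=c_1=1$. Apply Proposition \ref{cascade} and let $n\to\infty$, as in Step 5 of the proof of Theorem \ref{nonunique}.

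(ii) We use a lacunary curve of the kind that appears in Assouad's embedding \cite{Assouad}. Define $\varphi:\bR\to\mathbb C^3=\bR^6$ by
$$\varphi(x)=\Big(\sum_{j\ge1,\ j\equiv a\ (\mathrm{mod}\ 3)}\ell_j^\alpha e^{\mathrm ix/\ell_j}\Big)_{a=0,1,2}.$$
Denote its real coordinates by $\varphi_1,\dots,\varphi_6$, and put
$$\sigma=6^{-1/2}(\cos\varphi_1,\sin\varphi_1,\dots,\cos\varphi_6,\sin\varphi_6).$$
Then $|\sigma|\equiv1$. Let $y=|x-x'|$. The increment of the $j$-th term of $\varphi$ between $x$ and $x'$ has modulus
$$b_j=2\ell_j^\alpha\,|\sin(y/(2\ell_j))|\le\min\{2\ell_j^\alpha,\ \ell_j^{\alpha-1}y\}.$$
Recall that $\ell_j=2^{-c_3j^2}$ with $c_3=\alpha/(2-2\alpha)$. Hence $\sum_jb_j\le Cy^\alpha$. So $\sigma$ is $\alpha$-H\"older, and as $y\to0$,
\begin{equation}\label{torus}
|\sigma(x)-\sigma(x')|=6^{-1/2}|\varphi(x)-\varphi(x')|\,\big(1+O(y^{2\alpha})\big).
\end{equation}

Suppose that $\ell_{j+1}\le y\le\ell_j$. Then $b_j\ge\frac12\ell_j^{\alpha-1}y$. The other terms in the residue class of $j$ contribute at most $C\ell_{j-3}^{\alpha-1}y+C\ell_{j+3}^\alpha$. This is $o(b_j)$, because
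$$\frac{\ell_{j+3}^\alpha}{\ell_j^{\alpha-1}\ell_{j+1}}=2^{-c_3[\alpha(6j+9)-(2j+1)]}\to0.$$
So for large $j$,
\begin{equation}\label{conda}
|\varphi(x)-\varphi(x')|\ge\tfrac14\ell_j^{\alpha-1}y\ge\ell_{j+1}^{\bar\alpha-1}y\ge y^{\bar\alpha}.
\end{equation}
Suppose next that $|y/\ell_j-1|\le j^{-5}$. All terms other than the $j$-th contribute at most $C\ell_{j-1}^{\alpha-1}\ell_j+C\ell_{j+1}^\alpha\le C2^{-cj}\ell_j^\alpha$. Therefore
\begin{equation}\label{condb}
|\varphi(x)-\varphi(x')|=2\sin(1/2)\,\ell_j^\alpha\,\big(1+O(j^{-5})\big).
\end{equation}

Take a pair $(X_n,\bar X_n)$ of weak solutions of \eqref{basic}, driven by the same $W$, with $x=\ell_n$ and $x=0$ respectively. Their difference $D$ has the form required in Proposition \ref{cascade}, with $v=|\sigma(X_n)-\sigma(\bar X_n)|$ and $B=\int e\,dW$. Here $e$ is the unit vector in the direction of $\sigma(X_n)-\sigma(\bar X_n)$, or a fixed unit vector when $v=0$. By \eqref{torus}, \eqref{conda} and \eqref{condb}, conditions (a) and (b) hold with $c_1=2\sin(1/2)/\sqrt6$. Letting $n\to\infty$, we obtain two solutions with $x=0$, driven by the same $W$, which almost surely differ on every interval $[0,t]$. So pathwise uniqueness fails.

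For any solution with $x=0$, the process $N=X-\lambda*X$ is a Brownian motion by L\'evy's theorem. So $X=N+k*N$ is Gaussian, and its law is unique. Cherny \cite{Cherny} proved that for an It\^o equation with predictable path-dependent coefficients, uniqueness in law and the existence of a strong solution together imply pathwise uniqueness. Apply this to
$$dN(t)=\one_{\{t\le T\}}\,\sigma\big((N+k*N)(t)\big)\,dW(t),\qquad N(0)=0.$$
It shows that no strong solution exists.
\end{proof}

\begin{rmk}
By Lemma \ref{resolvent}, (H1) holds whenever $K\in W^{1,2}$ near $0$, and in particular when $K$ is Lipschitz. So the regularity of the kernel in Theorem \ref{autonomous} cannot be improved to $p=2$ or to H\"older order $1$.
\end{rmk}

\begin{rmk}
Conditions (H1) and (H2) do not cover all measures. Besides the logarithmic gap, they leave open measures whose roughness occurs only along very sparse delays, or only at resolutions finer than every power of the delay, and measures without the Dini condition. Also, the nonzero solutions in Theorems \ref{nonunique} and \ref{autonomous}(i) have mean zero, so they take both signs. These theorems make no claim about uniqueness among nonnegative solutions.
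\end{rmk}

\end{document}
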